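\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Threshold for Weak Identification of Nonlinear Peer Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear-in-means model becomes weakly identified as network degrees grow, because all neighborhood averages approach one constant. We ask whether some other summary of the distribution of peer outcomes avoids this problem. We treat every monotone, nonexpansive summary, including quantiles and the maximum, on undirected networks of $n$ nodes whose degrees are all of order $d\to\infty$, with bounded i.i.d.\ covariates. For i.i.d.\ Gaussian errors, the answer changes when the endogenous effect $\rho$ crosses $\rho_c=(\sqrt5-1)/2$. If $0<\rho<\rho_c$, no summary, network or estimator gives a rate faster than $\sqrt{\log d/n}$, and the maximum gives this rate on every such network with $d=o(n)$. If $\rho_c<\rho<1$, there are regular networks on which the maximum gives a rate faster than $n^{-1/2}$. The same threshold governs asymptotic collinearity for a family of error laws with lighter than exponential tails.
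\end{abstract}

\section{Introduction}
A student may respond to the average grade of her friends, to the grade of a typical friend, or to that of the best one. To measure any of these responses, a researcher needs different students to face different peer environments. \citet{manski1993} showed that the necessary variation can be absent when people react to the mean of a large group. \citet{bdf2009} showed that network data usually restore identification.

Identification does not guarantee precise estimates. \citet{hayes2024} and \citet{wang2025} study a single network whose degrees $d$ grow with its size $n$. With i.i.d.\ covariates, the average peer outcome becomes collinear with the intercept. Wang and Jadbabaie find that two-stage least squares (2SLS) then has error of order $d/\sqrt n$ on random graphs with $d\ll\sqrt n$, and of order $\sqrt{d/n}$ on the most favorable networks. This leads them to look for a better-behaved model. They propose replacing averages with sums, which draws information from differences in network position, such as the number of peers.

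Their proposal raises a more basic question. Is weak identification a defect of the mean, or does it affect every way of responding to the distribution of peer outcomes? Nonlinearity is a classical remedy for the reflection problem \citep{brock2001}, and nonlinear peer summaries are now common in applications, so one might hope that a suitable summary is enough.

We answer this question for the model
\[
Y_i=\alpha+\beta X_i+\delta(GX)_i+\rho\,\phi\big(\text{distribution of outcomes among $i$'s peers}\big)+\varepsilon_i .
\]
Here $G$ is the row-normalized adjacency matrix, and the \emph{peer rule} $\phi$ is any functional that rises by at most $t$ when all outcomes rise by at most $t\ge0$. The network is undirected with comparable, diverging degrees, and the covariates are bounded and i.i.d. Let
\[
\rho_c=\frac{\sqrt5-1}{2}\approx0.618,\qquad\text{so that}\qquad\rho_c=1-\rho_c^2 .
\]
For i.i.d.\ Gaussian errors we prove the following.
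\begin{enumerate}
\item If $0\le\rho<\rho_c$, then for every rule and network, each peer term lies within $O_P(1/\sqrt{\log d})$ of one common constant (Theorem~\ref{thm:collinear}).
\item If $0<\rho<\rho_c$, no estimator of $\rho$ improves on the minimax rate $\sqrt{\log d/n}$, for any rule or network (Theorem~\ref{thm:lower}).
\item In the same range, the \emph{best-shot} rule, under which each person responds to the highest peer outcome, attains this rate on every network with $d=o(n)$ (Theorem~\ref{thm:upper}).
\item If $\rho_c<\rho<1$, the first two statements fail. On some exactly regular networks, the best-shot rule allows the rate $1/\sqrt{n\log d}$ (Theorem~\ref{thm:strong}).
\end{enumerate}
Theorems~\ref{thm:collinear} and~\ref{thm:strong} hold, with the same threshold and other powers of $\log d$, for errors with tails like $e^{-|x|^r/r}$, $r>1$.

The threshold has a simple intuition. Someone whose shock exceeds the usual neighborhood maximum raises the outcomes of all her peers, and they raise hers in return. This echo multiplies her excess by $1/(1-\rho^2)$. Having her as a friend of a friend therefore changes one's peer term by $\rho/(1-\rho^2)$ per unit of excess. When this factor is above one, it is worth more to have a friend who knows an exceptional person than to have a friend with a high shock. Outcomes then depend on the number of friends of friends, which can vary even when degrees do not. The main work is to show that below $\rho_c$ no rule can produce such an effect on any network.

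Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:weak} and~\ref{sec:strong} treat the two sides of the threshold, and Section~\ref{sec:conclusion} concludes. Supporting proofs are in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms, and $x_+=\max(x,0)$. For probability measures on $\mathbb R$, $\pi\preceq\pi'$ means that $\pi'$ stochastically dominates $\pi$, and $\pi+t$ is the translate of $\pi$. Positive constants $c,C$ may change from line to line.

\section{Related Work}\label{sec:related}
The closest results concern the mean. \citet{lee2004} shows that growing peer groups can slow the convergence of quasi-maximum likelihood. \citet{hayes2024} prove uniform asymptotic collinearity and minimax lower bounds. \citet{wang2025} derive the limiting bias of least squares and the rate of 2SLS, and give conditions for strong identification of the linear-in-sums model. \citet{canen2026} study peers-of-peers instruments on Erd\H{o}s--R\'enyi graphs. These analyses use the linear reduced form, which has no counterpart for a general rule.

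Nonlinear summaries have their own literature. \citet{tao2014} introduce a group interaction model with an extreme order statistic and propose instrumental variable and likelihood estimators. The estimator in Theorem~\ref{thm:upper} is a network counterpart of the latter. \citet{boucher2024} estimate CES social norms. \citet{herstad2026} identify rank-dependent effects from many independent networks under a rank condition. \citet{tchuente2026} organizes aggregators axiomatically and constructs instruments from their Jacobians, partly as a response to weak instruments. To our knowledge, no earlier work bounds the information about $\rho$ over a nonparametric class of rules as degrees grow, or finds a threshold in $\rho$.

The proofs borrow several ideas. Concentration of the order statistics of independent variables is classical \citep{boucheron2012}; the difficulty here is that peer outcomes are determined jointly. Freezing one node to remove its feedback is a cavity argument. Lemma~\ref{lem:level} adapts a monotonicity device from the theory of false discovery rates \citep{benjamini2001,blanchard2008}. On a directed tree, the best-shot equation is the discounted branching random walk of \citet{athreya1985}; see also \citet{aldous2005}. That setting has no reciprocal links, and hence no echo.

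\section{The Network Model with a General Peer Rule}\label{sec:model}
\subsection{Asymptotic Framework}
We observe an undirected network on $n$ nodes with no self-loops, scalar covariates $X_i$, and outcomes $Y_i$. Node $i$ has neighborhood $N(i)$ and degree $d_i$, and $G_{ij}=1\{j\in N(i)\}/d_i$. Limits are taken along a deterministic sequence of networks. Random networks independent of the covariates and errors are handled by conditioning.

\subsection{Peer Rules}
\begin{definition}
A \emph{peer rule} is a real function $\phi$ of compactly supported probability measures on $\mathbb R$ such that
\begin{equation}\label{eq:rule}
t\ge0\ \text{ and }\ \pi\preceq\pi'+t\quad\Longrightarrow\quad\phi(\pi)\le\phi(\pi')+t .
\end{equation}
For $y\in\mathbb R^n$, let $\phi_i(y)$ be its value at the empirical distribution of $(y_j)_{j\in N(i)}$.
\end{definition}
Condition~\eqref{eq:rule} is a form of the monotonicity and discounting conditions of \citet{blackwell1965}. Examples include the mean, quantiles, convex combinations of quantiles, the minimum and the maximum. They also include the power means $(\int y_+^p\,d\pi)^{1/p}$ for $p\ge1$ and the soft extremes $p^{-1}\log\int e^{py}d\pi$ for $p\neq0$. The rule is known to the researcher and may change with $n$.

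A function satisfying~\eqref{eq:rule} on a subset of measures extends to all of them, by taking the infimum of $\phi(\pi')+t$ over the pairs $(\pi',t)$ in~\eqref{eq:rule}. On a $d$-regular network, the class therefore contains \emph{every} symmetric, nondecreasing function of $d$ peer outcomes that is $1$-Lipschitz for $\|\cdot\|_\infty$.

For $\theta=(\alpha,\beta,\delta,\rho)$ with $0\le\rho<1$, the model is
\begin{equation}\label{eq:model}
Y=\alpha1+\beta X+\delta GX+\rho m+\varepsilon,\qquad m_i=\phi_i(Y).
\end{equation}
Each $\phi_i$ is nondecreasing and $1$-Lipschitz for $\|\cdot\|_\infty$. By the contraction principle, \eqref{eq:model} has a unique solution, which is nondecreasing and $(1-\rho)^{-1}$-Lipschitz in $\varepsilon$ for the same norm. We use these facts for similar systems without further comment.

\subsection{Regularity Assumptions}
\begin{assumption}[Near-regular degrees]\label{as:network}
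For a constant $\kappa\ge1$ and a sequence $d\to\infty$, every degree satisfies $d\le d_i\le\kappa d$.
\end{assumption}
\begin{assumption}[Covariates and errors]\label{as:errors}
The $X_i$ are i.i.d., bounded and nonconstant, with mean $\mu$. The $\varepsilon_i$ are i.i.d.\ with mean zero and independent of $X$. They have a positive, continuously differentiable density $f_\varepsilon$ such that, for some $r>1$,
\[
-(\log f_\varepsilon)'(x)\sim\sgn(x)|x|^{r-1}\qquad\text{as }|x|\to\infty .
\]
Neither law depends on $n$.
\end{assumption}
Assumption~\ref{as:network} is the degree condition of \citet{wang2025}, without the requirement $d=o(n)$. It places no restriction on triangles or other cycles. The unit constant in Assumption~\ref{as:errors} only fixes the scale of $Y$. By \emph{Gaussian errors} we mean $\varepsilon_i\sim N(0,1)$, for which $r=2$. Set
\[
q=(r\log d)^{1/r},\qquad h=q^{r-1},\qquad w=1/h .
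\]
The largest of $d$ errors has size about $q$ and fluctuates on the scale $w\to0$.

All statements are for sufficiently large $d$. Constants and $O_P$ bounds may depend on $\kappa$, on the laws in Assumption~\ref{as:errors}, on a bound for $|\beta|+|\delta|$, and on a compact subset of the stated range of $\rho$. They do not depend on $\alpha$, on the rule, or otherwise on the network.

\section{Weak Identification Below the Threshold}\label{sec:weak}
\subsection{Asymptotic Collinearity for Every Rule}
\begin{theorem}\label{thm:collinear}
Let Assumptions~\ref{as:network} and~\ref{as:errors} hold, and let $0\le\rho<\rho_c$. For every peer rule there is a nonrandom number $m^*$ such that
\[
P(|m_i-m^*|>t)\le Ce^{-\rho_cht}\qquad\text{for all $i$ and all }t\ge0 .
\]
In particular, $E\|m-m^*1\|^2\le Cnw^2=o(n)$.
\end{theorem}
Thus the peer term is asymptotically collinear with the intercept. Some tail condition is needed: with Laplace errors and $\theta=0$, the centered best-shot term has a nondegenerate Gumbel limit. The theorem does not follow from the contraction property alone, since that property bounds $m_i-m^*$ by the largest disturbance nearby, and for the best-shot rule this can be of order $q$.

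The proof uses three lemmas. Let $\xi=\beta X+\varepsilon$. Write $f$ and $F$ for the density and distribution function of $\xi_j$, put $\bar F=1-F$, and define $q_\pm$ by $F(q_-)=\bar F(q_+)=1/d$. The first two lemmas concern independent variables and are proved in the Appendix.

\begin{lemma}\label{lem:tails}
Fix $\eta\in(0,1)$ and put $h_\pm=(1\pm\eta)h$. Then $q_\pm\sim\pm q$, and there is $\eta'\in(0,1)$ such that:
\begin{enumerate}
\item[(a)] $f\ge ch/d$ on $[q_-,q_+]$, and $|(\log f)'|\le h_+$ on $[q_--1,q_++1]$;
\item[(b)] $f(x+z)\le f(x)e^{h_+|z|}$ for $x\in[q_-,q_+]$ and all $z$;
\item[(c)] $f(x+z)\le f(x)e^{-h_-z}$ for $x\ge(1-\eta')q$ and $z\ge0$;
\item[(d)] $F(x)\bar F(x)\le Cf(x)/(1+|x|)^{r-1}$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $\hat F_i$ be the empirical distribution function of $(\xi_j)_{j\in N(i)}$. For each fixed $K>0$ and all $z\ge0$,
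\[
P\big(\hat F_i(x+z)<F(x+w)\text{ for some }x\in[q_-,(1-\eta')q]\big)\le C_Ke^{-Khz}.
\]
\end{lemma}

The third lemma lets us control all quantiles of a neighborhood without a union bound.

\begin{lemma}\label{lem:level}
Let $\mathcal S\subset\mathbb R$ be finite and nonempty, and let $x^*$ be a nonincreasing function of $\xi_j$ with values in $\mathcal S\cup\{+\infty\}$. For every Borel set $B$,
\[
E\left[\frac{1\{x^*<\infty,\ \xi_j-x^*\in B\}}{f(x^*)}\right]\le\int_B\max_{x\in\mathcal S}\frac{f(x+z)}{f(x)}\,dz ,
\]
where the ratio on the left is zero when $x^*=\infty$.
\end{lemma}
\begin{proof}
The map $y\mapsto y-x^*(y)$ is strictly increasing where it is finite. Hence the sets $B_x=\{z\in B:x^*(x+z)=x\}$, $x\in\mathcal S$, are disjoint. The left side equals $\sum_x\int_{B_x}f(x+z)/f(x)\,dz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collinear}]
Since $\rho<\rho_c<1-\rho^2$, we can fix $\eta$ with
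\begin{equation}\label{eq:eta}
(1+\eta)\rho<\rho_c<\lambda:=(1-\eta)^2(1-\rho^2).
\end{equation}

\medskip\noindent\textbf{Step 1: Centering.}
Let $\nu$ be the law of $\xi_j$ clipped to $[q_-,q_+]$. Define $m^*$ and $a$ as the unique solution of
\[
m^*=\phi(\nu+a),\qquad a=\alpha+\delta\mu+\rho m^* .
\]
Put $u=m-m^*1$ and $\zeta=\delta G(X-\mu1)$. Then
\[
Y=a1+\xi+\zeta+\rho u,\qquad u_i=\phi_i(a1+\xi+\zeta+\rho u)-m^* .
\]
Let $u^0$ solve the last system with $\zeta=0$. Iterating the Lipschitz bound gives
\[
|u_i-u_i^0|\le\sum_{k\ge1}\rho^{k-1}\max_{j\in N_k(i)}|\zeta_j|,
\]
where $N_k(i)$ contains the endpoints of the at most $(\kappa d)^k$ walks of length $k$ from $i$. By Hoeffding's inequality, each $\zeta_j$ has sub-Gaussian norm $\|\zeta_j\|_{\psi_2}\le C/\sqrt d$. The $k$th maximum therefore has sub-Gaussian norm at most $C\sqrt{k\log d/d}$, and
\begin{equation}\label{eq:context}
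\|u_i-u_i^0\|_{\psi_2}\le C\sqrt{\log d/d}=o(w).
\end{equation}
Because $\lambda>\rho_c$, it suffices to prove
\begin{equation}\label{eq:u0}
P(|u_i^0|>t)\le Ce^{-\lambda ht}.
\end{equation}
Reversing the signs of the outcomes and of the rule preserves all assumptions, so we consider only the upper tail.

\medskip\noindent\textbf{Step 2: One system dominates all rules.}
For $1\le k\le d_i$, let $q_{ik}$ be $\bar F^{-1}(k/d_i)$ clipped to $[q_-,q_+]$. Then $q_{i1}=q_+$, and Lemma~\ref{lem:tails}(a) gives $0\le q_{i,k-1}-q_{ik}\le Cw$. Write $y_{[k]}$ for the $k$th largest of $(y_j)_{j\in N(i)}$, and define
\[
\Phi_i(y)=\max_k\,(y_{[k]}-q_{ik})_+ .
\]
The empirical distribution of $(q_{ik})_k$ is dominated by $\nu$. Hence that of $(y_j)_{j\in N(i)}$ is dominated by $\nu+\Phi_i(y)$, and~\eqref{eq:rule} gives $u^0\le\Phi(\xi+\rho u^0)$. The map $\Phi$ is nondecreasing and $1$-Lipschitz. Iterating it shows that $u^0\le e$, where
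\[
e=\Phi(U),\qquad U=\xi+\rho e .
\]
This system does not involve $\phi$, and $U$ is nondecreasing in $\xi$.

\medskip\noindent\textbf{Step 3: Removing the echo.}
Fix $j$. Let $e(y)$ solve the same system with the equation for $U_j$ replaced by $U_j=y$. For fixed $y$ it does not depend on $\xi_j$. It is nondecreasing in $y$, and $e(U_j)=e$. Put $\hat e_j=e_j(q_+)$, which is independent of $\xi_j$.

For $y<y'$, the number $D=\|e(y')-e(y)\|_\infty$ satisfies $D\le\max(y'-y,\rho D)$, so $D\le y'-y$. Since $\Phi_j$ does not involve $U_j$, it follows that $e_j(y')-e_j(y)\le\rho(y'-y)$.

There is a second bound when $y'=q_+$. Raise one entry of a list to $q_+$. For $k\ge2$, its new $k$th largest entry is at most its old $(k-1)$th largest, and its new maximum is either unchanged or equal to $q_+$. This operation raises each $\Phi_l$ by at most $Cw$. So $D\le Cw+\rho D$, and $D\le Cw$. Together, the two bounds give
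\begin{equation}\label{eq:cavity}
\hat e_j-Cw\le e_j\le\hat e_j+\rho(U_j-q_+)_+ .
\end{equation}
In particular, $\xi_j+\rho\hat e_j\ge U_j-\rho^2(U_j-q_+)_+$. For $x\le q_+$, $t\ge0$ and $s=(1-\rho^2)t$, we conclude that
\begin{equation}\label{eq:echo}
U_j>x+t\quad\Longrightarrow\quad\xi_j-x>s-\rho\hat e_j .
\end{equation}

\medskip\noindent\textbf{Step 4: A tail bound in terms of an exponential moment.}
Define $L\ge0$ by
\[
\exp(h_+L)=\max_jE\exp(h_+\rho\hat e_j).
\]
It is finite, because $e$ is Lipschitz in $\xi$ and $\xi_j$ has all exponential moments. Fix $i$ and $t\ge0$ such that $(1-\eta)s\ge L$. Call the level $q_{ik}$ \emph{violated} if $U_{[k]}>q_{ik}+t$. Then $e_i>t$ exactly when some level is violated. We treat the high levels, $q_{ik}\ge(1-\eta')q$, separately from the others. In either group, let $x^*$ be the lowest violated level, or $+\infty$ if there is none. Increasing $\xi_j$ can only add violations, so $x^*$ is nonincreasing in each $\xi_j$.

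Suppose first that $x^*=q_{ik}$ is a high level. By~\eqref{eq:echo}, at least $k$ neighbors satisfy $\xi_j-x^*>s-\rho\hat e_j$. Also $k\ge d\bar F(x^*)\ge cdwf(x^*)$, by Lemma~\ref{lem:tails}(a). Therefore
\[
1\{x^*<\infty\}\le\frac C{dw}\sum_{j\in N(i)}\frac{1\{x^*<\infty,\ \xi_j-x^*>s-\rho\hat e_j\}}{f(x^*)} .
\]
Apply Lemma~\ref{lem:level} to the $j$th term, conditionally on $(\xi_l)_{l\ne j}$. Parts (b) and (c) of Lemma~\ref{lem:tails} give
\[
P(x^*<\infty)\le\frac Cw\max_jE\int_{s-\rho\hat e_j}^\infty\big(e^{-h_-z}+e^{-h_+z}\big)\,dz\le Ce^{-h_-(s-L)}.
\]
The last step uses Jensen's inequality and $s\ge L$.

For the remaining levels, $x^*=q_{ik}$ implies $k\ge d_i\bar F(x^*)$. Apply Lemma~\ref{lem:noise} with $z=\eta s/2$. Outside an event of probability $Ce^{-hs}$, at most $d_i\bar F(x^*+w)$ neighbors have $\xi_j>x^*+\eta s/2$. Subtracting, at least $cdwf(x^*)$ neighbors satisfy
\[
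s-\rho\hat e_j<\xi_j-x^*\le\eta s/2 .
\]
Every $z\le\eta s/2$ has $|z|\le\eta s-z$. So Lemmas~\ref{lem:level} and~\ref{lem:tails}(b) give
\[
P(x^*<\infty)\le Ce^{-hs}+\frac Cw\max_jE\int_{s-\rho\hat e_j}^\infty e^{h_+(\eta s-z)}dz
\le Ce^{-hs}+Ce^{-h_+((1-\eta)s-L)}.
\]
Writing $\vartheta=(1-\eta)(1-\rho^2)$, we can summarize both cases as
\begin{equation}\label{eq:self}
P(\vartheta e_i>L+z)\le Ce^{-h_-z}\qquad\text{for all }z\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 5: Closing the bound.}
By~\eqref{eq:eta}, $h_+\rho/\vartheta$ is smaller than $h_-$ by a fixed factor. Integrating~\eqref{eq:self} gives
\[
E\exp(h_+\rho e_i)\le C\exp(h_+\rho L/\vartheta)\qquad\text{for every }i.
\]
The left inequality in~\eqref{eq:cavity} now yields $L\le(\rho/\vartheta)L+Cw$. Since $\rho<\vartheta$ and $L$ is finite, $L\le Cw$. Substituting this in~\eqref{eq:self} gives $P(e_i>t)\le Ce^{-\lambda ht}$, which proves~\eqref{eq:u0}.
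\end{proof}

\subsection{A Lower Bound for All Estimators}
Let $P_\theta$ be the law of $(X,Y)$. Theorem~\ref{thm:collinear} suggests that a change in $\rho$ can be hidden by a change in the intercept.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:network} and~\ref{as:errors} hold with Gaussian errors, and let $0<\rho<\rho_c$. For any peer rule and $0\le\Delta\le1/\log d$, put $\theta'=(\alpha-\Delta m^*,\beta,\delta,\rho+\Delta)$. Then
\[
\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le\frac{Cn\Delta^2}{\log d}.
\]
Consequently, for $\Delta=c\sqrt{\log d/n}$, every estimator of the endogenous effect errs by at least $\Delta/2$ with probability at least $1/4$ under one of $P_\theta$ and $P_{\theta'}$.
\end{theorem}

The bound holds even if $\beta$, $\delta$ and the error variance are known, so no choice of instruments can overcome it. It needs more than collinearity, because the likelihood of a simultaneous system also carries information in its Jacobian.

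Let $J=(\partial\phi_i/\partial y_j)$, evaluated at $Y$. The map $\varepsilon\mapsto Y$ is bi-Lipschitz, so $J$ exists almost surely. It is nonnegative, with row sums at most one. The derivative of $u$ with respect to $\varepsilon$ is
\[
M=J(I-\rho J)^{-1}.
\]
The next result, proved in the Appendix, says that on average very little influence returns to its origin.

\begin{prop}\label{prop:trace}
Under the assumptions of Theorem~\ref{thm:lower}, $E\Tr M+E\Tr M^2\le Cnd^{-c}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By change of variables, the density of $Y$ given $X$ is $(2\pi)^{-n/2}e^{-\|\varepsilon\|^2/2}\det(I-\rho J)$. At $\theta'$, the residual of the same data is $\varepsilon-\Delta u$. Hence
\[
\log\frac{dP_\theta}{dP_{\theta'}}=\frac{\Delta^2}2\|u\|^2-\Delta\,\varepsilon^Tu-\log\det(I-\Delta M).
\]
The matrix $M$ is nonnegative with row sums below $3$, so
\[
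-\log\det(I-\Delta M)=\sum_{k\ge1}\frac{\Delta^k}k\Tr M^k\le\Delta\Tr M+\frac{\Delta^2}2\Tr M^2+Cn\Delta^3 .
\]
Gaussian integration by parts gives $E\,\varepsilon^Tu=E\Tr M$, and the terms linear in $\Delta$ cancel in expectation. Theorem~\ref{thm:collinear} and Proposition~\ref{prop:trace} bound the others, since $w^2=1/(2\log d)$.

The choice $\Delta=c\sqrt{\log d/n}$ is admissible because $d<n$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. An estimator with the stated accuracy would give a test whose two error probabilities sum to less than $1/2$, which is impossible.
\end{proof}

\subsection{Estimation Under the Best-Shot Rule}
Now let $m_i=\max_{j\in N(i)}Y_j$. Outcomes are almost surely distinct, so each node has a unique top neighbor. Let $R$ count the nodes that are the top neighbor of their own top neighbor. Let $\Pi$ be the projection onto the span of $1,X,GX$, and let $Q=I-\Pi$. Define
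\[
H(b)=\frac{Rb}{1-b^2},\qquad\hat\sigma^2(b)=\frac1n\|Q(Y-bm)\|^2 ,
\]
and let $\hat\rho$ be any solution in $(-1,1)$ of
\begin{equation}\label{eq:estimator}
m^TQ(Y-bm)=H(b)\,\hat\sigma^2(b).
\end{equation}
This is the Gaussian likelihood equation with unknown error variance. Its right side corrects the least squares equation for simultaneity.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:network} and~\ref{as:errors} hold with Gaussian errors, let $0<\rho<\rho_c$, and suppose $d=o(n)$. Under the best-shot rule, \eqref{eq:estimator} has a solution with probability tending to one, and
\[
\hat\rho-\rho=O_P\Big(\sqrt{\log d/n}\Big).
\]
\end{theorem}

By Theorem~\ref{thm:lower}, this is the minimax rate on each such sequence of networks, and no other rule has a better one. The theorem covers unions of cliques and random graphs with $\sqrt n\ll d\ll n$, both of which lie outside the 2SLS theory of \citet{wang2025}. It does, however, use stronger assumptions on the errors. The proof needs a converse to Theorem~\ref{thm:collinear}, which is proved in the Appendix.

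\begin{prop}\label{prop:variation}
Under the assumptions of Theorem~\ref{thm:upper}, $V:=\|Qu\|^2$ satisfies $nw^2/V=O_P(1)$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $J_{ij}=1$ if $j$ is the top neighbor of $i$, and $J_{ij}=0$ otherwise. If $J_{ij}=J_{jk}=1$, then $Y_k\ge Y_i$, because $i\in N(j)$. Around a cycle these inequalities must be equalities, so every cycle has length two. Thus $\Tr J^k$ equals $R$ for even $k\ge2$ and zero for odd $k$. It follows that $\Tr M=H(\rho)$.

We have $Q(Y-bm)=Q\varepsilon-(b-\rho)Qu$ and $\|u\|=O_P(w\sqrt n)$. Hence, uniformly over $|b|\le1$,
\begin{equation}\label{eq:sigma}
|\hat\sigma^2(b)-1|\le O_P(n^{-1/2})+|b-\rho|\,O_P(w).
\end{equation}
Also $R\ge2$, since the node with the highest outcome and its top neighbor both count. So $H$ increases from $-\infty$ to $\infty$ on $(-1,1)$, and a solution exists with probability tending to one. Any solution satisfies
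\[
(\hat\rho-\rho)V+\big(H(\hat\rho)-H(\rho)\big)\hat\sigma^2(\hat\rho)=u^TQ\varepsilon-H(\rho)\hat\sigma^2(\hat\rho).
\]
The two terms on the left have the same sign. Therefore
\[
|\hat\rho-\rho|\,V\le|u^T\varepsilon-\Tr M|+\|u\|\,\|\Pi\varepsilon\|+|\hat\sigma^2(\hat\rho)-1|\Tr M .
\]
The first term on the right is $O_P(w\sqrt n)$, by~\eqref{eq:ibp} in the Appendix and Proposition~\ref{prop:trace}. So is the second, because $E\|\Pi\varepsilon\|^2\le3$. By~\eqref{eq:sigma} and Proposition~\ref{prop:trace}, the third is $o_P(w\sqrt n)+|\hat\rho-\rho|\,o_P(nw^2)$. Proposition~\ref{prop:variation} now gives $\hat\rho-\rho=O_P(1/(w\sqrt n))$.
\end{proof}

\section{Strong Identification Above the Threshold}\label{sec:strong}
Above $\rho_c$, we compare people in closed communities with people whose friends have few friends in common.

\begin{assumption}[Closed and open neighborhoods]\label{as:two}
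For a constant $\gamma\in(0,1/2]$, the nodes split into sets $S_0,S_1$, each of size at least $\gamma n$, with no edges between them. Every connected component of $S_0$ has at most $2\kappa d$ nodes. Any two distinct nodes of $S_1$ have at most $d^{1-\gamma}$ common neighbors.
\end{assumption}
Such a network can be exactly $d$-regular. For example, let $S_0$ be a union of complete bipartite graphs $K_{d,d}$, and let $S_1$ be a union of $d$-dimensional hypercubes or of incidence graphs of projective planes of order $d-1$. In this section, constants may also depend on $\gamma$, and bars denote averages over $S_0$ and $S_1$.

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{as:network}--\ref{as:two} hold, and let $\rho_c<\rho<1$. Under the best-shot rule, $\bar m_1-\bar m_0\ge cq$ with probability tending to one, and
\[
\frac{\bar Y_1-\bar Y_0}{\bar m_1-\bar m_0}-\rho=O_P\left(\frac1{\sqrt n\,(\log d)^{1/r}}\right).
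\]
\end{theorem}

On the same network and under the same rule, Theorem~\ref{thm:collinear} gives $\bar m_1-\bar m_0\to_P0$ for $0\le\rho<\rho_c$. The first stage of this Wald estimator therefore vanishes below the threshold and diverges above it.

Say that the endogenous effect is \emph{strongly identified at $\rho_0$} if, for fixed $\beta$ and $\delta$, some estimator has error $O_P(n^{-1/2})$ uniformly over all intercepts and all $\rho$ in a neighborhood of $\rho_0$. Theorems~\ref{thm:lower} and~\ref{thm:strong} give the following.

\begin{cor}
Let Assumption~\ref{as:errors} hold with Gaussian errors, and let $\rho_0\in(0,1)$ with $\rho_0\neq\rho_c$. Strong identification at $\rho_0$ is possible, for some peer rule and some networks satisfying Assumption~\ref{as:network}, if and only if $\rho_0>(\sqrt5-1)/2$.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $Y^\circ=\varepsilon+\rho m^\circ$ be the best-shot equilibrium with $\alpha=\beta=\delta=0$. Since the covariates are bounded, $\|m-m^\circ-\alpha(1-\rho)^{-1}1\|_\infty\le C$. It suffices to prove the first claim for $m^\circ$. Define
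\[
\Gamma(\tau)=(1-\tau)^{1/r}+\frac{\rho}{1-\rho^2}(1+\tau)^{1/r}+\frac{\rho^2}{1-\rho^2}.
\]
Then $\Gamma(0)=1/(1-\rho)$ and $r\Gamma'(0)=\rho/(1-\rho^2)-1>0$. Fix $\tau\in(0,\gamma)$ with $\Gamma(\tau)>\Gamma(0)$. We use repeatedly that $P(\varepsilon_j>xq)=d^{-x^r(1+o(1))}$, uniformly over $x$ bounded below by a positive constant.

Within a component, the largest outcome is at most $(1-\rho)^{-1}$ times the largest error. The components of $S_0$ have at most $2\kappa d$ nodes, so
\[
\max_{i\in S_0}E\big(m_i^\circ/q-\Gamma(0)\big)_+\to0 .
\]

Now fix $i\in S_1$. The following statements hold with probability tending to one, uniformly in $i$. Let $B$ consist of the $\lceil d^\tau\rceil$ neighbors of $i$ with the largest errors. Every $j\in B$ has $\varepsilon_j/q\ge(1-\tau)^{1/r}-o(1)$. The number of nodes outside $N(i)$ that are adjacent to $B$ is at least
\[
|B|d-|B|^2d^{1-\gamma}-\kappa d\ge d^{1+\tau}/2 .
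\]
Given the errors on $N(i)$, the errors of these nodes are still i.i.d. So one of them, say $k$, adjacent to some $j\in B$, has $\varepsilon_k/q\ge(1+\tau)^{1/r}-o(1)$. For fixed $x<1$, a given node has no neighbor with error above $xq$ with probability at most $\exp(-d^{c})$. A union bound over the at most $(\kappa d)^2$ possible nodes $k$ shows that $k$ has a neighbor $l$ with $\varepsilon_l/q\ge1-o(1)$.

The link between $k$ and $l$ is reciprocal, so $Y_k^\circ\ge\varepsilon_k+\rho\varepsilon_l+\rho^2Y_k^\circ$. Hence
\[
m_i^\circ\ge\varepsilon_j+\rho Y_k^\circ\ge\varepsilon_j+\frac{\rho(\varepsilon_k+\rho\varepsilon_l)}{1-\rho^2}\ge(\Gamma(\tau)-o(1))\,q .
\]
Moreover, $m_i^\circ\ge(\varepsilon_{j'}+\rho\varepsilon_i)/(1-\rho^2)$ always holds for any fixed $j'\in N(i)$, which controls the exceptional event. Thus
\[
\max_{i\in S_1}E\big(\Gamma(\tau)-m_i^\circ/q\big)_+\to0 .
\]
Markov's inequality, applied to the two averages, proves the first claim.

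Let $z_i=1/|S_1|$ on $S_1$ and $z_i=-1/|S_0|$ on $S_0$. The estimation error is $z^T(\beta X+\delta GX+\varepsilon)/z^Tm$. The row and column sums of $G$ are at most $\kappa$, so its spectral norm is bounded. The numerator therefore has mean zero and variance at most $C\|z\|^2\le C/n$, which proves the second claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With Gaussian errors and a positive endogenous effect below $(\sqrt5-1)/2$, every monotone, nonexpansive response to the distribution of peer outcomes is weakly identified on near-regular networks of growing degree. The linear-in-sums model of \citet{wang2025} escapes this conclusion because it also responds to the number of peers. The size of the loss depends greatly on the rule: it is a power of $d$ for the mean and only $\sqrt{\log d}$ for the maximum. Above the threshold, equilibrium feedback can create the missing variation.

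Several cases remain open. We do not treat $\rho=\rho_c$, and the proof of Theorem~\ref{thm:collinear} needs both $\rho\ge0$ and a monotone rule. The matching bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper} are proved only for Gaussian errors. Finally, both estimators rely on the absence of correlated shocks. The lower bound continues to apply to any larger model that allows such shocks and contains ours, but it need not be attainable there.

\appendix
\section{Appendix}
\subsection{Auxiliary Results}
We use standard facts about a standard Gaussian vector $\varepsilon$ \citep[Section~1.3 and Proposition~1.5.4]{nualart2006}. For a Lipschitz map $\psi:\mathbb R^n\to\mathbb R^n$ with derivative $D\psi$, let $\mathcal D(\psi)=\varepsilon^T\psi(\varepsilon)-\Tr D\psi(\varepsilon)$. Then
\begin{equation}\label{eq:ibp}
E\,\varepsilon_i\psi_i=E\,\partial_i\psi_i,\qquad E\,\mathcal D(\psi)^2=E\|\psi\|^2+E\Tr\big((D\psi)^2\big).
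\end{equation}
Meyer's inequality states that for each $k\ge2$, with $C_k$ independent of $n$,
\begin{equation}\label{eq:meyer}
E|\mathcal D(\psi)|^k\le C_k\big(E\|\psi\|^k+E\|D\psi\|_F^k\big).
\end{equation}
We apply these facts conditionally on $X$. We also use that an increasing event and a decreasing event in one real random variable are nonpositively correlated.

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Since $f(x)=Ef_\varepsilon(x-\beta X_j)$, the function $(\log f)'(x)$ is a weighted average of values of $(\log f_\varepsilon)'$ within a bounded distance of $x$. It is therefore locally bounded, and $-(\log f)'(x)\sim\sgn(x)|x|^{r-1}$. Integration and l'H\^opital's rule give, as $|x|\to\infty$,
\[
-\log f(x)\sim|x|^r/r,\qquad\min(F(x),\bar F(x))\sim f(x)/|x|^{r-1}.
\]
This proves (d), together with $q_\pm\sim\pm q$ and $f(q_\pm)\sim h/d$. Outside a fixed compact set, $f$ decreases away from the origin, so (a) and (b) follow. For (c), choose $\eta'$ with $(1-\eta')^{r-1}>1-\eta$.
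\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By enlarging $C_K$, we may assume $z\ge3w$. Suppose first that $z\ge C_1q$, with $C_1$ large in terms of $K$. The event forces some $\xi_j$, $j\in N(i)$, to exceed $q_-+z\ge z/2$. This has probability at most $\kappa d\exp(-cz^r)\le Ce^{-Khz}$, because $z^r\ge C_1^{r-1}hz$ and $\log d\le hz$.

Otherwise, put $z'=\min(z,\eta'q/2)$, so that $z'\ge cz$ and $z'\ge3w$. Consider the points $x_\ell=q_-+\ell w\le(1-\eta')q$ for integers $\ell\ge0$, and let $y_\ell=x_\ell+z'$. If the event occurs at some $x\in[x_\ell,x_\ell+w]$, then
\[
\hat F_i(y_\ell)<F(y_\ell-w)\le F(y_\ell)-cwf(y_\ell).
\]
By Bernstein's inequality and Lemma~\ref{lem:tails}(d), this has probability at most $\exp(-c\Lambda(y_\ell))$, where
\[
\Lambda(y)=dw^2(1+|y|)^{r-1}f(y).
\]
We claim that $\Lambda(y)\ge c\exp(ch(y-q_-))$ on $[q_-,(1-\eta'/2)q]$. For $y\le-q/2$, this follows from $f(q_-)\ge ch/d$, $(\log f)'\ge ch$ and $(1+|y|)^{r-1}\ge ch$. For larger $y$, it follows from $f(y)\ge d^{-1+c}$ and $h(y-q_-)\le3r\log d$. The total probability is therefore at most
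\[
\sum_{\ell\ge0}\exp\big(-ce^{c(\ell+hz')}\big)\le C_Ke^{-Khz}.\qedhere
\]
\end{proof}

\subsection{Analysis of the Jacobian}
In this subsection the errors are Gaussian, so $h=\sqrt{2\log d}$. Write
\[
\tilde Y=Y-a1=\varepsilon+v,\qquad v=\beta X+\zeta+\rho u .
\]
Each $v_j$ is nondecreasing in $\varepsilon_j$, and $|v_j|\le C+\rho_c|u_j|$. For fixed $x>0$, Theorem~\ref{thm:collinear} gives
\begin{equation}\label{eq:vtail}
P(|v_j|>xh)\le d^{-2x+o(1)}.
\end{equation}
Divide $[-h/9,h/9]$ into closed cells of a common length between $d^{-1/30}$ and $2d^{-1/30}$. We first show that the outcomes in a neighborhood leave no cell empty.

\begin{lemma}\label{lem:cells}
Under the assumptions of Theorem~\ref{thm:lower}, fix a node $l$. With probability at least $1-d^{-10/9+o(1)}$, every cell contains $\tilde Y_j$ for some $j\in N(l)$.
\end{lemma}
\begin{proof}
Let $p=P(\varepsilon_j>2h/3)=d^{-4/9+o(1)}$. Call $j$ \emph{discordant} if $\varepsilon_j>2h/3$ and $v_j<-5h/9$, or if $\varepsilon_j<-2h/3$ and $v_j>5h/9$. Condition on everything except $\varepsilon_j$ and use the monotonicity of $v_j$. Together with~\eqref{eq:vtail}, this bounds the probability of discordance by $p\,d^{-10/9+o(1)}$.

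Let $\mathcal E$ be the event that at least $d_lp/2$ neighbors of $l$ have $\varepsilon_j>2h/3$ and at most $d_lp/4$ neighbors are discordant. The Chernoff and Markov inequalities give $P(\mathcal E^c)\le d^{-10/9+o(1)}$.

Define
\[
\omega(z)=1\{z>2h/3\}-1\{z<-2h/3\},\qquad\chi(z)=e^{z^2/2}\int_z^\infty\omega(t)e^{-t^2/2}dt .
\]
The function $\chi$ is even, and the Gaussian tail bound gives $0\le\chi(z)\le C/(1+|z|)$. Also $z\chi-\chi'=\omega$ almost everywhere, so $|\chi'|\le C$.

Fix a cell. Let $g$ be zero to its left, one to its right, and linear on it. Set
\[
\psi_j=1\{j\in N(l)\}\,g(\tilde Y_j)\chi(\varepsilon_j).
\]
The gradient of $\tilde Y_j$ in $\varepsilon$ is a row of $(I-\rho J)^{-1}$, so its norm is below $3$. Hence $\|\psi\|+\|D\psi\|_F\le Cd^{1/2+1/30}$.

If the cell is empty, each $g(\tilde Y_j)$ with $j\in N(l)$ is locally constant. For a node that is not discordant, it equals one when $\omega(\varepsilon_j)=1$ and zero when $\omega(\varepsilon_j)=-1$. So if the cell is empty and $\mathcal E$ occurs, then almost surely
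\[
\mathcal D(\psi)=\sum_{j\in N(l)}g(\tilde Y_j)\,\omega(\varepsilon_j)\ge d_lp/4=d^{5/9+o(1)}.
\]
Since $5/9-1/2-1/30=1/45$, inequality~\eqref{eq:meyer} bounds the probability of this event by $C_kd^{-k/50}$ for every fixed $k$. Take $k=150$ and sum over the fewer than $d$ cells.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Replace $\varepsilon_i$ by an independent copy, and mark the resulting quantities with primes. Then $u_i'$ is independent of $\varepsilon_i$, so~\eqref{eq:ibp} gives
\[
EM_{ii}=E\,\varepsilon_i(u_i-u_i').
\]
By Lemma~\ref{lem:cells}, a union bound over $l\in N(i)$, and~\eqref{eq:vtail}, the following holds with probability at least $1-d^{-c}$: no neighborhood $N(l)$ with $l\in N(i)$ leaves a cell empty, and both $\tilde Y_i$ and $\tilde Y_i'$ lie in $[-h/9,h/9]$.

On this event, change only the entry $Y_i$ to $Y_i'$. Each order statistic of each neighborhood moves by at most two cell lengths. So each $\phi_l$ moves by at most $4d^{-1/30}$. The other entries satisfy $Y_j'-Y_j=\rho(u_j'-u_j)$, and therefore
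\[
\|u'-u\|_\infty\le4d^{-1/30}+\rho\|u'-u\|_\infty .
\]
Off this event we still have $|u_i-u_i'|\le3|\varepsilon_i-\varepsilon_i'|$. The Cauchy--Schwarz inequality gives $EM_{ii}\le Cd^{-c}$, which is the bound on $E\Tr M$.

For the second trace, expand
\[
\Tr M=\sum_{k\ge1}\rho^{k-1}\Tr J^k,\qquad\Tr M^2=\sum_{k\ge2}(k-1)\rho^{k-2}\Tr J^k .
\]
Since $0\le\Tr J^k\le n$, for any integer $k_0\ge1$ we have
\[
\Tr M^2\le\frac{k_0}\rho\Tr M+n\sum_{k>k_0}k\rho^{k-2}.
\]
Take $k_0=\lceil\log d\rceil$ and decrease $c$.
\end{proof}

\subsection{Variation of the Best-Shot Term}
\begin{proof}[Proof of Proposition~\ref{prop:variation}]
By~\eqref{eq:context}, $\|u-u^0\|=o_P(w\sqrt n)$. So it suffices to bound $\|Qu^0\|$ from below. For the best-shot rule, $m^*=q_++a$ and
\[
u_i^0=\max_{j\in N(i)}(\xi_j+\rho u_j^0)-q_+ .
\]
We show that $u^0$ has an exponential upper tail, which its sub-Gaussian projection $\Pi u^0$ cannot match. Fix $\tau>0$, and let $T\ge1$ be a large constant.

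Call $j$ a \emph{leader} if $\xi_j>q_++Tw$. This has probability $p\sim e^{-T}/d$. The number of nodes adjacent to a leader has mean at least $n(1-e^{-dp})\ge ne^{-T}/2$. By the Efron--Stein inequality, its variance is at most $np(\kappa d)^2=o(n^2)$. It therefore exceeds $ne^{-T}/3$ with probability tending to one.

Since $u_j^0$ is nondecreasing in $\xi_j$, bound~\eqref{eq:u0} shows that $j$ is a leader with $\rho u_j^0<-Tw/2$ with probability at most $Cpe^{-T/2}$. The expected number of nodes adjacent to such a leader is at most $Cne^{-3T/2}$. By Markov's inequality,
\begin{equation}\label{eq:many}
\#\{i:u_i^0\ge Tw/2\}\ge ne^{-T}/5
\end{equation}
with probability at least $1-Ce^{-T/2}-o(1)$.

Next let $Z=\big(1,\ X-\mu1,\ \sqrt d\,G(X-\mu1)\big)$, whose columns span the range of $\Pi$. The matrix $G$ has bounded spectral norm, zero trace, and $n/(\kappa d)\le\|G\|_F^2\le n/d$. Hence $E[Z^TZ/n]$ is diagonal, with diagonal entries bounded away from zero. A quadratic form in $X-\mu1$ with matrix $B$ has variance at most $C\|B\|_F^2$. This bound and its analogue for linear forms show that each entry of $Z^TZ/n$ has variance $O(d/n)=o(1)$.

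It follows that $\Pi u^0=Zb$ with $\|b\|=O_P(\|u^0\|/\sqrt n)=O_P(w)$. Choose $C_\tau$ so that $\|b\|\le C_\tau w$ with probability at least $1-\tau/3-o(1)$. The rows $Z_i$ have bounded sub-Gaussian norms. The expected number of rows with $\|Z_i\|>T/(4C_\tau)$ is thus at most $Cn\exp(-cT^2/C_\tau^2)$.

Now choose $T$ so large that there are fewer than $ne^{-T}/10$ such rows with probability at least $1-\tau/3$, and that~\eqref{eq:many} holds with probability at least $1-\tau/3-o(1)$. Then, with probability at least $1-\tau-o(1)$, at least $ne^{-T}/10$ entries of $Qu^0$ are no smaller than $Tw/4$. On that event, $\|Qu^0\|^2\ge T^2e^{-T}nw^2/160$. Since $\tau$ was arbitrary, the proposition follows.
\end{proof}

\end{document}
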